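\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\eco}{econv}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RTP}{\mathbb{R}^{(T)}_+}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fin}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Iterated Lagrange duality and the best DC relaxation\\ of a problem with bounded data}
\author{Claude}
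\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard Lagrange dual gives the value of the best convex relaxation of the Lagrangians. We iterate it: the points where the convex hull of a Lagrangian exceeds a given level are discarded, and the hulls are recomputed on what remains. For any problem whose objective and constraints are bounded on a convex set, we prove that the values obtained with finitely many multipliers converge to the value of the best relaxation by differences of bounded convex (DC) functions. No compactness, continuity or regularity condition is needed. When the data are such DC functions, the limit dual has zero duality gap if and only if the perturbation function is lower semicontinuous at the origin, and strong duality holds if and only if the problem is calm. In the calm case the gap after $k$ rounds is $O(1/k)$. Conversely, the uniform distance from a bounded function to the DC functions is exactly twice the supremum of the limit gaps in a family of one-constraint problems built from it.
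\end{abstract}

\noindent\textbf{Keywords:} DC problem, Lagrange duality, duality gap, strong duality, successive convexification, evenly convex function

\medskip
\noindent\textbf{MSC Subject Classification.} 90C26, 49N15, 26B25, 46B20.

\section{Introduction}
\label{sec:Intro}

DC optimization deals with problems whose data are differences of convex functions; see \cite{HT1999} for an overview. Lagrange duality provides lower bounds for these problems, but it only sees a convexification of them \cite{F1969,LR2001}. As a result, the primal and dual values may differ even for a quadratic function on an interval with one affine constraint. Exact duals are available, for instance those of \cite{MLV1999} and \cite{DNV2010}. They are of inf--sup type: the concave parts are linearized first, and the multiplier depends on the linearization.

Fajardo and Vidal \cite{FV2024,FV2025} study duals in which the multiplier is chosen first. They look for zero duality gap, that is, equality of the optimal values, and for strong duality, where the dual value is also attained. They work in locally convex spaces, with arbitrarily many constraints and with convex functions that need not be lower semicontinuous, or even evenly convex. To handle such constraints, they introduce in \cite[Sect.~4]{FV2025} the set $\B$ of points at which the evenly convex hulls of all the aggregated constraints are nonpositive.

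That set is our starting point. It is what the multipliers are unable to discard by means of one convexification. However, once some points have been discarded, the hulls can be computed again on the smaller set. There they are larger, so further points may be discarded. We determine how much of the duality gap can be removed in this way.

Consider a problem $(P)$ whose objective and constraints are bounded functions on a convex set $C$, and denote its Lagrangians by $L_\lambda$. In this paper a \emph{DC function} is a difference of two \emph{bounded} convex functions on $C$. If evenly convex hulls are used in the rounds, the convex functions are taken lower semicontinuous; if ordinary convex hulls are used, they are arbitrary. Performing $k$ rounds with finitely many multipliers gives a dual problem $(D_k)$, and passing to the limit gives $(D_\infty)$. Weak duality always holds. Our main result, Theorem \ref{thm:main}, gives
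\begin{equation}
\label{eq:headline}
v(D_\infty)=\sup\Big\{\inf_{C}\max_{1\le i\le n} w_i \,:\, n\ge 1,\ \text{each } w_i \text{ is a DC minorant of some } L_{\lambda}\Big\}.
\end{equation}
With ``convex'' in place of ``DC'', the right-hand side is the value of the standard Lagrange dual. Neither the hypotheses nor the definition of $(D_\infty)$ involve DC functions, so \eqref{eq:headline} shows that this class arises from Lagrange duality itself. We draw three consequences, all for bounded data.
\begin{itemize}
\item[i)] If the data are DC, or uniform limits of DC functions, the classical criteria of convex duality \cite{R1974} hold for $(P)-(D_\infty)$. Zero duality gap is equivalent to lower semicontinuity of the perturbation function at the origin, and strong duality is equivalent to calmness. For DC data we also bound the error after $k$ rounds by an explicit multiple of $1/k$, with a sharp constant in which the dimension does not appear (Theorem \ref{thm:DC}).
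\item[ii)] The uniform distance from a bounded function $u$ to the DC functions is twice the supremum of the gaps in a family of calm one-constraint problems built from $u$ (Theorem \ref{thm:distance}). Hence the uniform closure of the DC functions is the largest vector lattice of bounded functions, containing the constants, in which calm problems have no gap.
\item[iii)] On the unit ball of a Banach space, all calm Lipschitz problems have no gap if and only if the space is superreflexive (Theorem \ref{thm:super}).
\end{itemize}

Repeated convexification is a well-known idea in finite dimensions. It appears in reverse convex programming \cite{BTT1989} and in domain reduction \cite{CL2010}. The closest work is that of Kojima and Tun\c{c}el \cite{KT2000}, whose successive relaxations converge to the convex hull of a compact subset of $\R^n$ given by quadratic inequalities. Kojima and Takeda \cite{KT2001} bounded the number of iterations of those methods. D\"ur and Horst \cite{DH1997} reduce the duality gap by partitioning instead. These convergence results hold under compactness and continuity assumptions. Formula \eqref{eq:headline} identifies the limit without them, including when it falls short of $v(P)$.

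A second line of related work concerns approximation. Cepedello Boiso \cite{C1998} characterized superreflexivity through the approximation of Lipschitz functions by differences of convex functions. Raja \cite{R2008} and Garc\'ia-Lirola and Raja \cite{GLR2018} characterized the approximable Lipschitz and uniformly continuous functions by finite dentability. Grelier and Raja \cite[Th.~5.7]{GR2022} estimated the approximation error of a uniformly continuous function through a dentability index. The formula in ii) is an equality, and it requires neither a norm nor continuity. In iii), necessity follows from ii) and Cepedello Boiso's counterexample.

Our results concern optimal values and not algorithms. Each round requires the convex hull of a nonconvex function, so our rounds are less explicit than those of \cite{KT2000}, and the iteration counts are not directly comparable.

Section \ref{sec:Prelim} fixes the notation and proves a gluing lemma for convex functions. Section \ref{sec:Duals} introduces the iterated duals, and Section \ref{sec:Main} proves \eqref{eq:headline}. Section \ref{sec:Results} is devoted to the three consequences above, and Section \ref{sec:Conclusions} closes with some open questions.

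\section{Preliminaries}
\label{sec:Prelim}

Let $X$ be a real separated locally convex space with dual $X^*$, and let $C\subseteq X$ be a nonempty convex set. We write $\delta_D$ for the function equal to $0$ on $D$ and to $+\infty$ elsewhere. For a bounded function $u:C\to\R$ we put $u^+=\max\{u,0\}$, $\|u\|_\infty=\sup_C|u|$ and $\osc u=\sup_C u-\inf_C u$. The optimal value of a problem $(Q)$ is $v(Q)$, and $\inf\emptyset=+\infty$.

We treat two notions of convex hull at the same time.

\begin{definition}
Let $D\subseteq X$ be nonempty and convex. In the \emph{algebraic setting}, $\Gamma(D)$ is the set of all bounded convex functions $D\to\R$. In the \emph{topological setting}, $\Gamma(D)$ consists of those which are also lower semicontinuous relative to $D$.
\end{definition}

One of the two settings is fixed throughout, and every result holds in each of them. The set $\Gamma(D)$ is a convex cone containing the constants. It is closed under suprema of nonempty families that are uniformly bounded above. Therefore every bounded $u:D\to\R$ has a largest minorant in $\Gamma(D)$, which we denote by $\co_D u$. Clearly,
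\begin{equation}
\label{eq:co}
\inf_D u\le \co_D u\le u,\qquad\text{and}\qquad \co_{D'}u\le\co_D u\ \text{ on } D\ \text{ if } D\subseteq D'.
\end{equation}

\begin{remark}
\label{rem:eco}
A function is \emph{evenly convex}, or e-convex, if its epigraph is an intersection of open half-spaces, and $\eco$ denotes the largest e-convex minorant. In the topological setting, $\co_Du=\eco(u+\delta_D)$ on $D$. Indeed, by \cite[Th.~16]{MLVP2011} a proper e-convex function is a supremum of functions of the form $a+\delta_H$, where $a$ is continuous and affine and $H=\{x:\langle x,y^*\rangle<\alpha\}$. If such a function minorizes $u+\delta_D$, then $D\subseteq H$. Thus the restriction of $\eco(u+\delta_D)$ to $D$ belongs to $\Gamma(D)$. Conversely, the lower semicontinuous hull of $\co_Du+\delta_D$ is an e-convex minorant of $u+\delta_D$, and it agrees with $\co_Du$ on $D$.
\end{remark}

\begin{definition}
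We set $\DC(C):=\Gamma(C)-\Gamma(C)$, and denote by $\overline{\DC}(C)$ its closure with respect to $\|\cdot\|_\infty$.
\end{definition}

The space $\DC(C)$ is a vector lattice, because
\[
\max\{f_1-g_1,f_2-g_2\}=\max\{f_1+g_2,f_2+g_1\}-(g_1+g_2).
\]
We shall use the following theorem of the alternative.

\begin{lemma}[\cite{FGH1957}]
\label{lem:FGH}
Let $\psi_1,\dots,\psi_n:C\to\R$ be convex and let $s\in\R$. If $\max_i\psi_i\ge s$ on $C$, then some convex combination of $\psi_1,\dots,\psi_n$ is at least $s$ on $C$.
\end{lemma}

A function in $\Gamma(D)$ may have no finite convex extension to $C$. Our substitute is gluing by means of a maximum, a familiar device in potential theory. We need a version without continuity assumptions.

\begin{lemma}
\label{lem:glue}
Let $D\subseteq C$ be nonempty and convex, $\psi\in\Gamma(D)$, $\theta\in\Gamma(C)$ and $M\in\R$. Suppose that $\psi\le M$ on $D$ and $\theta>M$ on $C\setminus D$. Then the function
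\[
\chi(x)=\begin{cases}\max\{\psi(x),\theta(x)\},& \text{if } x\in D,\\ \theta(x),&\text{if } x\in C\setminus D,\end{cases}
\]
belongs to $\Gamma(C)$.
\end{lemma}

\begin{proof}
The function $\chi$ is bounded and $\chi\ge\theta$. Take $x\ne y$ in $C$ and $z\in[x,y]$, and let $a$ be the affine function on $[x,y]$ that agrees with $\chi$ at $x$ and $y$. Since $\theta$ is convex, $\theta\le a$ on $[x,y]$. To prove that $\chi$ is convex it remains to check that $\psi(z)\le a(z)$ when $z\in D$. This is clear if $a(z)\ge M$, so assume $a(z)<M$.

We claim that some $x'\in[x,z]\cap D$ satisfies $\psi(x')\le a(x')$. If $x\in D$, take $x'=x$. Otherwise $a(x)=\theta(x)>M$, so there is $x'\in[x,z]$ with $a(x')=M$. Then $\theta(x')\le M$, whence $x'\in D$ and $\psi(x')\le M=a(x')$. In the same way, some $y'\in[z,y]\cap D$ satisfies $\psi(y')\le a(y')$. As $z\in[x',y']$, the convexity of $\psi$ gives $\psi(z)\le a(z)$.

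In the topological setting, fix $s\in\R$. The set $E=\{x\in C:\theta(x)\le s\}$ is closed in $C$. If $s\ge M$, then $\{\chi\le s\}=E$. If $s<M$, then $E\subseteq D$, and $\{\chi\le s\}=\{x\in E:\psi(x)\le s\}$ is closed in $E$. Hence $\chi$ is lower semicontinuous.
\end{proof}

\section{Dual problems}
\label{sec:Duals}

We consider the problem
\begin{equation}
\tag{$P$}
\inf\{F(x)\,:\,x\in C,\ h_t(x)\le0,\ t\in T\},
\end{equation}
where $T$ is an arbitrary nonempty set. Our standing assumption is that \emph{each of the functions $F,h_t:C\to\R$ is bounded}. The bounds may depend on $t$.

Let $\RTP$ be the cone of nonnegative families $\lambda=(\lambda_t)_{t\in T}$ with finite support, and put $L_\lambda:=F+\sum_t\lambda_th_t$. The standard Lagrange dual is
\begin{equation}
\tag{$D_L$}
\sup_{\lambda\in\RTP}\ \inf_{x\in C}L_\lambda(x).
\end{equation}
The following example recalls why the order in which the multiplier is chosen matters.

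\begin{example}
Let $C=[0,2]$, $F(x)=-x^2$ and $h(x)=x-1$, so that $v(P)=-1$. Since $-x^2=\inf_{y\in\R}\{y^2/4-yx\}$, we consider
\[
\Phi(y,\lambda)=\inf_{x\in C}\{y^2/4-yx+\lambda(x-1)\}.
\]
Then
\[
\inf_{y}\max_{\lambda\ge0}\Phi=\inf_y\{y^2/4-y^+\}=-1,\qquad
\max_{\lambda\ge0}\inf_y\Phi=v(D_L)=\max_{\lambda\ge0}\min\{-\lambda,\lambda-4\}=-2 .
\]
An interchange of these two operations is made in the last step of the proof of \cite[Th.~5.3]{FV2025}, and for this reason we do not use that theorem. The example concerns only the interchange, and not the closedness hypotheses imposed there.\qed
\end{example}

We denote by $\Fin$ the family of nonempty finite subsets of $\RTP$.

\begin{definition}
For $\Lambda\in\Fin$ and $r\in\R$, the convex sets $\B_k=\B_k(\Lambda,r)$ are defined by $\B_0:=C$ and
\[
\B_{k+1}:=\{x\in\B_k\,:\,(\co_{\B_k}L_\lambda)(x)\le r\ \text{ for all }\lambda\in\Lambda\},
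\]
with $\B_{k+1}:=\emptyset$ if $\B_k=\emptyset$. For $k\ge1$ we put
\[
d_k(\Lambda):=\sup\{r\in\R\,:\,\B_k(\Lambda,r)=\emptyset\},\qquad d_\infty(\Lambda):=\sup_{k\ge1}d_k(\Lambda).
\]
For $k=1,2,\dots,\infty$, the \emph{iterated Lagrange dual} of order $k$ is
\begin{equation}
\tag{$D_k$}
\sup_{\Lambda\in\Fin}\ d_k(\Lambda).
\end{equation}
\end{definition}

The sets $\B_k(\Lambda,r)$ decrease with $k$ and, by \eqref{eq:co}, they increase with $r$. In particular, $\B_k(\Lambda,r)\ne\emptyset$ implies $d_k(\Lambda)\le r$.

\begin{remark}
Take $F=0$ and $r=0$ in the topological setting, and allow all multipliers. By Remark \ref{rem:eco}, $\B_1$ is then the intersection of $C$ with the set $\B$ of \cite{FV2025} for the constraints $h_t+\delta_C$.

Observe also that no other choice of convex underestimators does better. Suppose that $D_0=C$, and that $D_{j+1}$ is obtained from $D_j$ by imposing inequalities $\psi\le r$, where each $\psi\in\Gamma(D_j)$ minorizes on $D_j$ some $L_\lambda$ with $\lambda\in\Lambda$. Then $\B_j\subseteq D_j$ for all $j$, by induction.
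\end{remark}

To compare these duals with $(P)$ we introduce, for $J\subseteq T$ finite and nonempty and $\varepsilon>0$,
\[
v(J,\varepsilon):=\inf\{F(x):x\in C,\ h_t(x)\le\varepsilon,\ t\in J\},\qquad \underline v(P):=\sup_{J,\varepsilon}v(J,\varepsilon).
\]
The number $\underline v(P)$ is the lower limit at the origin of the \emph{perturbation function}
\[
b\mapsto\inf\{F(x):x\in C,\ h_t(x)\le b_t,\ t\in T\},
\]
defined on $\R^T$ with the product topology. So this function is lower semicontinuous at the origin exactly when $\underline v(P)=v(P)$.

Next, put $m(\Lambda):=\inf_C\max_{\lambda\in\Lambda}L_\lambda$. For $\kappa\ge0$, let $\Lambda_{J,\kappa}$ consist of $0$ and of the multipliers $\kappa e_t$, $t\in J$, where $e_t$ is the unit vector at $t$. Then
\[
m(\Lambda_{J,\kappa})=\inf_C\Big\{F+\kappa\max_{t\in J}h_t^+\Big\}.
\]

\begin{definition}
The problem $(P)$ is \emph{calm} if $m(\Lambda_{J,\kappa})=v(P)$ for some finite $J$ and some $\kappa\ge 0$. Equivalently, $v(P)$ is finite and, for some such $J$ and $\kappa$, we have $v(J,\varepsilon)\ge v(P)-\kappa\varepsilon$ for all $\varepsilon>0$.
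\end{definition}

\begin{lemma}
\label{lem:m}
We have $\sup_{\Lambda\in\Fin}m(\Lambda)=\underline v(P)$. Moreover, $m(\Lambda)=v(P)$ for some $\Lambda\in\Fin$ if and only if $(P)$ is calm.
\end{lemma}

\begin{proof}
If $J$ contains the supports of the elements of $\Lambda$ and $\kappa=\max_{\lambda\in\Lambda}\sum_t\lambda_t$, then $m(\Lambda)\le m(\Lambda_{J,\kappa})\le v(P)$. This proves the second assertion and reduces the first one to the sets $\Lambda_{J,\kappa}$. For every $\varepsilon>0$,
\[
\min\Big\{v(J,\varepsilon),\ \inf_CF+\kappa\varepsilon\Big\}\le m(\Lambda_{J,\kappa})\le v(J,\varepsilon)+\kappa\varepsilon .
\]
It suffices to let $\kappa\to\infty$ in the left inequality and $\varepsilon\downarrow0$ in the right one.
\end{proof}

\begin{proposition}
\label{prop:weak}
We have $d_\infty(\Lambda)\le m(\Lambda)$ for all $\Lambda\in\Fin$, and
\[
v(D_L)=v(D_1)\le v(D_2)\le\dots\le\lim_{k\to\infty}v(D_k)=v(D_\infty)\le\underline v(P)\le v(P).
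\]
If $h_t\in\Gamma(C)$ for all $t\in T$, then $v(D_2)=\underline v(P)$.
\end{proposition}

\begin{proof}
A point $x\in C$ with $\max_{\lambda\in\Lambda}L_\lambda(x)\le r$ belongs to every $\B_k(\Lambda,r)$, so $d_\infty(\Lambda)\le m(\Lambda)$. In view of Lemma \ref{lem:m}, only the first equality of the chain remains to be checked. By definition,
\[
d_1(\Lambda)=\inf_C\max_{\lambda\in\Lambda}\co_CL_\lambda.
\]
Thus $d_1(\{\lambda\})=\inf_CL_\lambda$. Conversely, Lemma \ref{lem:FGH} provides $\mu\in\conv\Lambda$ with $L_\mu\ge d_1(\Lambda)$ on $C$. Hence $v(D_1)=v(D_L)$.

Now let $h_t\in\Gamma(C)$ for all $t$. Fix $J$, $\varepsilon$ and a real number $r<v(J,\varepsilon)$. Choose $\kappa>0$ with $\inf_CF+\kappa\varepsilon>r$, and take $\Lambda=\Lambda_{J,\kappa}$. The function $\inf_CF+\kappa h_t$ belongs to $\Gamma(C)$ and minorizes $L_{\kappa e_t}$. Therefore $h_t<\varepsilon$ on $\B_1$ for all $t\in J$. It follows that $L_0=F\ge v(J,\varepsilon)>r$ on $\B_1$, so $\B_2=\emptyset$ by \eqref{eq:co}. This gives $v(D_2)\ge\underline v(P)$.
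\end{proof}

Convex constraints are the case considered in \cite{FV2025}. With bounded data and constraints in $\Gamma(C)$, one round may thus leave a gap, while two rounds reach $\underline v(P)$. For nonconvex constraints the sequence $v(D_k)$ can be strictly increasing, and its limit can be smaller than $\underline v(P)$, as we shall see in Section \ref{sec:Results}.

\section{The optimal value of $(D_\infty)$}
\label{sec:Main}

For $\Lambda\in\Fin$, the value of the best DC relaxation of the Lagrangians is
\[
\rho(\Lambda):=\sup\Big\{\inf_C\max_{\lambda\in\Lambda}w_\lambda\,:\,w_\lambda\in\DC(C),\ w_\lambda\le L_\lambda\ \text{ for all }\lambda\in\Lambda\Big\}.
\]
For $R\ge0$, we denote by $\rho_R(\Lambda)$ the same supremum restricted to families of the form
\begin{equation}
\label{eq:family}
w_\lambda=f_\lambda-g\le L_\lambda,\qquad f_\lambda,g\in\Gamma(C),\qquad 0\le g\le R .
\end{equation}
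Finitely many DC functions can always be written with a common $g\ge0$, so $\rho(\Lambda)=\sup_R\rho_R(\Lambda)$. Note also that $\rho_0(\Lambda)=d_1(\Lambda)$. The main result of the paper compares the number of rounds $k$ with the size $R$ of the concave part, in both directions.

\begin{theorem}
\label{thm:main}
Let $F$ and $h_t$, $t\in T$, be bounded on $C$, let $\Lambda\in\Fin$ and let $k\ge1$ be an integer. Let $M>0$ be the length of a closed interval containing the values of all $L_\lambda$, $\lambda\in\Lambda$. Then
\begin{itemize}
\item[i)] $d_k(\Lambda)\ge\rho_R(\Lambda)-R/k$ for every $R\ge0$;
\item[ii)] $\rho_R(\Lambda)\ge d_k(\Lambda)-\varepsilon$ if $0<\varepsilon<M$ and $R=(k-1)M(M/\varepsilon)^{k-1}$.
\end{itemize}
Consequently, $d_\infty(\Lambda)=\rho(\Lambda)$, and \eqref{eq:headline} holds.
\end{theorem}

\begin{proof}
$i)$ Take a family as in \eqref{eq:family} and put $s=\inf_C\max_\lambda w_\lambda$. Suppose that $\B_k(\Lambda,r)\neq\emptyset$, and let $G_j=\sup_{\B_j}g$ for $0\le j\le k$. For $j<k$, the function $f_\lambda-G_j$ belongs to $\Gamma(\B_j)$ and minorizes $L_\lambda$ on $\B_j$. Hence every $x\in\B_{j+1}$ satisfies
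\[
s+g(x)\le\max_{\lambda\in\Lambda}f_\lambda(x)\le r+G_j .
\]
Thus $G_{j+1}\le G_j-(s-r)$, and so $0\le G_k\le R-k(s-r)$. We conclude that $\B_k(\Lambda,r)=\emptyset$ for every $r<s-R/k$, which proves $i)$.

\medskip
$ii)$ After adding a constant to $F$, we may assume that $0\le L_\lambda\le M$ for all $\lambda\in\Lambda$. Let $r$ be such that $\B_k(\Lambda,r)=\emptyset$, and put $s=r-\varepsilon$. We must show that $\rho_R(\Lambda)\ge s$. If $s\le0$, the functions $w_\lambda=0$ suffice, so assume $s>0$. Also $r<M$, since otherwise $\B_k=C$. Let $n\le k$ be the first index with $\B_n=\emptyset$.

We construct functions $\theta_0,\dots,\theta_n\in\Gamma(C)$ such that
\begin{equation}
\label{eq:theta}
0\le\theta_j\le M(M/\varepsilon)^j\ \text{ on } C,\qquad \theta_j>M\ \text{ on } C\setminus\B_j .
\end{equation}
Since $\B_0=C$, we can take $\theta_0=0$. Suppose that $\theta_j$ has been defined for some $j<n$. For $\lambda\in\Lambda$, the function $\psi_{j,\lambda}:=\co_{\B_j}L_\lambda$ takes its values in $[0,M]$. By Lemma \ref{lem:glue}, the function
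\[
\chi_{j,\lambda}:=\begin{cases}\max\{\psi_{j,\lambda},\theta_j\}&\text{on }\B_j,\\ \theta_j&\text{on } C\setminus\B_j,\end{cases}
\]
belongs to $\Gamma(C)$. We define
\begin{equation}
\label{eq:recursion}
\theta_{j+1}:=\frac M\varepsilon\Big(\max_{\lambda\in\Lambda}\chi_{j,\lambda}-s\Big)^+\in\Gamma(C).
\end{equation}
The upper bound in \eqref{eq:theta} holds for $j+1$, because $s>0$ and $\chi_{j,\lambda}\le M(M/\varepsilon)^j$. Now let $x\in C\setminus\B_{j+1}$. If $x\notin\B_j$, then $\chi_{j,\lambda}(x)=\theta_j(x)>M>r$. If $x\in\B_j$, then $\psi_{j,\lambda}(x)>r$ for some $\lambda$. In both cases $\max_\lambda\chi_{j,\lambda}(x)-s>\varepsilon$, so $\theta_{j+1}(x)>M$. This completes the construction.

The DC function $\chi_{j,\lambda}-\theta_j$ equals $(\psi_{j,\lambda}-\theta_j)^+\le\psi_{j,\lambda}$ on $\B_j$, and it vanishes on $C\setminus\B_j$. Therefore it minorizes $L_\lambda$ on the whole of $C$, and so does
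\[
w_\lambda:=\max_{0\le j<n}\{\chi_{j,\lambda}-\theta_j\}.
\]
This family has the form \eqref{eq:family}, with
\[
g=\sum_{i<n}\theta_i,\qquad f_\lambda=\max_{0\le j<n}\Big\{\chi_{j,\lambda}+\sum_{i<n,\ i\ne j}\theta_i\Big\}.
\]
Here $0\le g\le R$, by \eqref{eq:theta} and because $\theta_0=0$.

Finally, take any $x\in C$. We have $\theta_0(x)=0$, while $\theta_n(x)>0$ because $\B_n=\emptyset$. Hence there is $j<n$ with $\theta_j(x)=0<\theta_{j+1}(x)$. By \eqref{eq:recursion}, $\chi_{j,\lambda}(x)>s$ for some $\lambda\in\Lambda$, and then
\[
w_\lambda(x)\ge\chi_{j,\lambda}(x)-\theta_j(x)>s .
\]
Thus $\inf_C\max_\lambda w_\lambda\ge s$, which proves $ii)$.

\medskip
Letting $k\to\infty$ and then $R\to\infty$ in $i)$ gives $d_\infty(\Lambda)\ge\rho(\Lambda)$. The reverse inequality follows from $ii)$. Taking the supremum over $\Lambda$ yields \eqref{eq:headline}, since several DC minorants of the same Lagrangian can be replaced by their maximum.
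\end{proof}

\begin{remark}
The proof of $i)$ adapts the usual way of bounding the height of a tree, or a dentability index, by means of a bounded convex function; compare \cite{C1998,R2008}. The idea of building a convex function from a finite chain of derived sets is due to Lancien \cite{L1995}, and it underlies \cite{R2008}. There one uses the distances to the sets of the chain, which is why a norm and uniform continuity are needed. In $ii)$ the recursion \eqref{eq:recursion} takes the place of those distances.
\end{remark}

The constant in $i)$ is optimal, by Example \ref{ex:sharp} below. The next example shows that the exponential growth of $R$ in $ii)$ cannot be avoided.

\begin{example}
Let $C=[-1,1]$, $n\ge1$, $\eta=2^{-n}$ and $u(x)=\max\{-1,\min\{1,x/\eta\}\}$. Take $F=\min\{u,0\}$, the single constraint $h=-u$, and $\Lambda=\{0,1\}$. Then $L_1(x)=L_0(-x)$, and we may take $M=1$.

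Let $r=-1/2$. If $\B_j\subseteq[-a,a]$ with $a>0$, the convex function $x^+/a-1$ minorizes $L_0$ on $\B_j$. By symmetry, $\B_{j+1}\subseteq[-a/2,a/2]$. Hence $\B_{n+2}\subseteq[-\eta/4,\eta/4]$, where $L_0\ge-1/4$. So $\B_{n+3}=\emptyset$ and $d_{n+3}(\Lambda)\ge-1/2$.

Suppose that a family as in \eqref{eq:family} satisfies $\max\{w_0,w_1\}\ge-3/4$. Since $L_1(\eta)=-1$, we have $w_0(\eta)\ge-3/4$. Put $\tau=2\eta/(1+\eta)$, so that $\eta=(1-\tau)(-\eta)+\tau$. We know that $f_0(-\eta)\le g(-\eta)-1$ and $f_0(1)\le R$. By the convexity of $f_0$ and of $g$,
\[
f_0(\eta)\le(1-\tau)\big(g(-\eta)-1\big)+\tau R,\qquad g(-\eta)\le g(\eta)+\tau R .
\]
Therefore $-3/4\le w_0(\eta)\le-1+\tau(2R+1)$, which forces $2R+1\ge2^{n-3}$.\qed
\end{example}

Theorem \ref{thm:main} also yields an inf--sup formula, in which the multiplier is allowed to depend on the point. For $\varphi=(\varphi_1,\dots,\varphi_n)\in\Gamma(C)^n$, $\eta>0$ and $x\in C$, define the cell
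\[
U_{\varphi,\eta}(x):=\Big\{y\in C\,:\,\max_i|\varphi_i(y)-\varphi_i(x)|\le\eta\Big\}.
\]

\begin{corollary}
\label{cor:cells}
For every problem $(P)$ with bounded data,
\[
v(D_\infty)=\sup_{n,\varphi,\eta}\ \inf_{x\in C}\ \sup_{\lambda\in\RTP}\ \inf_{y\in U_{\varphi,\eta}(x)}L_\lambda(y).
\]
\end{corollary}

\begin{proof}
Take a family as in \eqref{eq:family} with $\max_\lambda w_\lambda\ge s$, and let $\varphi$ list $g$ and the functions $f_\lambda$. Given $x\in C$, choose $\lambda$ with $w_\lambda(x)\ge s$. Then $L_\lambda\ge s-2\eta$ on $U_{\varphi,\eta}(x)$. By Theorem \ref{thm:main}, this proves the inequality $\le$.

Conversely, fix $\varphi$ and $\eta$, and let $s\in\R$ be smaller than the corresponding infimum over $x$. Since $\varphi(C)$ is bounded in $\R^n$, finitely many cells $U_{\varphi,\eta/2}(x_j)$ cover $C$. Choose $\lambda^j$ with $L_{\lambda^j}\ge s$ on $U_{\varphi,\eta}(x_j)$. For large $N$, the DC function
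\[
w_j=s-N\Big(\max_i|\varphi_i-\varphi_i(x_j)|-\eta/2\Big)^+
\]
minorizes $L_{\lambda^j}$ on $C$. As $\max_jw_j=s$, formula \eqref{eq:headline} gives $v(D_\infty)\ge s$.
\end{proof}

The iteration keeps a single convex set at each round. The corollary says that, in the limit, it is nevertheless exactly as strong as branching into overlapping cells, according to the values of finitely many bounded convex functions, and solving a standard Lagrange dual on each cell.

\section{Duality results for $(P)-(D_\infty)$}
\label{sec:Results}

We first show that DC data are sufficient for a duality theory like the convex one. We then prove that they are necessary up to uniform limits, and finally we turn to Lipschitz data.

\subsection{Zero duality gap and strong duality}

\begin{theorem}
\label{thm:DC}
Suppose that $F$ and all $h_t$, $t\in T$, belong to $\overline{\DC}(C)$. Then the following statements hold.
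\begin{itemize}
\item[i)] $v(D_\infty)=\underline v(P)$. In particular, $(P)-(D_\infty)$ has zero duality gap if and only if the perturbation function is lower semicontinuous at the origin.
\item[ii)] Strong duality holds for $(P)-(D_\infty)$ if and only if $(P)$ is calm.
\item[iii)] Let $J\subseteq T$ be finite and nonempty, and let $\kappa\ge0$. If $g,q\in\Gamma(C)$ are such that $F+g\in\Gamma(C)$ and $h_t+q\in\Gamma(C)$ for all $t\in J$, then
\begin{equation}
\label{eq:rate}
v(D_k)\ge m(\Lambda_{J,\kappa})-\frac{\osc g+\kappa\osc q}{k},\qquad k\ge1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For all $\lambda$ and $\varepsilon>0$ there is $w_\lambda\in\DC(C)$ with $L_\lambda-\varepsilon\le w_\lambda\le L_\lambda$. Hence $\rho(\Lambda)=m(\Lambda)$, and Theorem \ref{thm:main} gives $d_\infty(\Lambda)=m(\Lambda)$ for every $\Lambda\in\Fin$. Now $i)$ and $ii)$ follow from Lemma \ref{lem:m}.

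For $iii)$, put $G=(g-\inf_Cg)+\kappa(q-\inf_Cq)$ and $R=\osc g+\kappa\osc q$. Then $G\in\Gamma(C)$, $0\le G\le R$, and $L_\lambda+G\in\Gamma(C)$ for all $\lambda\in\Lambda_{J,\kappa}$. Thus $\rho_R(\Lambda_{J,\kappa})=m(\Lambda_{J,\kappa})$, and Theorem \ref{thm:main} $i)$ applies.
\end{proof}

If the data belong to $\DC(C)$, functions $g$ and $q$ as in $iii)$ always exist: for $h_t=p_t-q_t$ one can take $q=\sum_{t\in J}q_t$. If moreover $(P)$ is calm with respect to $J$ and $\kappa$, then \eqref{eq:rate} bounds $v(P)-v(D_k)$ by $(\osc g+\kappa\osc q)/k$. The following example shows that the error term in \eqref{eq:rate} cannot be multiplied by a constant smaller than one.

\begin{example}
\label{ex:sharp}
Let $C=[-1,1]\times[-1,0]$, $T=[-1,1]$, and
\[
F(x,y)=y,\qquad h_t(x,y)=-(x-t)^2-y .
\]
Then $v(P)=0$. We claim that $v(D_k)=-1/k$ for every $k\ge1$. Take $g=0$, $q(x,y)=x^2$ and $\kappa=1$. Since $F+h_t=-(x-t)^2$, we have $\sup_Jm(\Lambda_{J,1})=0$. So \eqref{eq:rate} gives $v(D_k)\ge-1/k$.

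For the reverse inequality, fix $\Lambda$, and put $r=-1/k$ and $a_j=\sqrt{1-j/k}$. We show by induction that $[-a_j,a_j]\times\{r\}\subseteq\B_j$ for $0\le j\le k$. Assume this for some $j<k$, and let $|x|\le a_{j+1}$. Write $(x,r)$ as a convex combination of the two points $(\pm a_j,r)$. The same combination of the values of $h_t$ at these points is
\[
-(a_j^2-x^2)-(x-t)^2+1/k\le0 .
\]
Hence $(\co_{\B_j}L_\lambda)(x,r)\le r$ for every $\lambda$, and $(x,r)\in\B_{j+1}$. In particular $(0,r)\in\B_k$, so $d_k(\Lambda)\le-1/k$.\qed
\end{example}

\begin{remark}
Extended-valued convex parts can often be absorbed in $C$. Suppose that $T$ is finite, $F=f-g$ and $h_t=p_t-q_t$ on a convex set $C_0$. Let $g,q_t$ be convex and bounded, and let $f,p_t:C_0\to\R\cup\{+\infty\}$ be convex and bounded below. If the optimal value is finite, it does not change when $C_0$ is replaced by
\[
C=\{x\in C_0:f(x)\le N,\ p_t(x)\le N,\ t\in T\}
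\]
with $N$ large. On this set the data are bounded, and they are DC in the algebraic setting.
\end{remark}

\subsection{Necessity of the DC structure}

With a bounded function $u:C\to\R$ such that $\sup_Cu>0$ we associate the problem
\begin{equation}
\tag{$P_u$}
\inf\big\{\min\{u(x),0\}\,:\,x\in C,\ -u(x)\le0\big\}.
\end{equation}
Its value is $0$. It is calm with $\kappa=1$, because $\min\{u,0\}+(-u)^+=0$. Its Lagrangians are $L_\lambda=\sigma_\lambda\circ u$, $\lambda\ge0$, where $\sigma_\lambda(y):=\min\{(1-\lambda)y,-\lambda y\}$ is concave. For $a>0$ we have
\begin{equation}
\label{eq:half}
L_\lambda\le-\frac a2\ \text{ on }\{u\le-a\}\ \text{ if }\lambda\le\frac12,\qquad
L_\lambda\le-\frac a2\ \text{ on }\{u\ge a\}\ \text{ if }\lambda\ge\frac12 .
\end{equation}
We denote by $\Delta_k(u)\ge0$ the gap between $(P_u)$ and its dual of order $k$, for $k=1,2,\dots,\infty$.

\begin{theorem}
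\label{thm:distance}
For every bounded function $u:C\to\R$,
\[
\inf_{w\in\DC(C)}\|u-w\|_\infty=2\sup_{s<\sup_Cu}\Delta_\infty(u-s).
\]
\end{theorem}

\begin{proof}
Let $\gamma$ be the supremum on the right-hand side.

Suppose first that $w\in\DC(C)$ and $a>0$ satisfy $\|u-w\|_\infty\le a$. Fix $s<\sup_Cu$ and put $z=w-s$. For $\lambda\in[0,1]$, define
\[
w_\lambda=\min\{\sigma_\lambda(z-a),\sigma_\lambda(z+a)\}\in\DC(C).
\]
Since $z-a\le u-s\le z+a$ and $\sigma_\lambda$ is concave, $w_\lambda$ minorizes the Lagrangian $\sigma_\lambda(u-s)$ of $(P_{u-s})$. Where $z\ge a$ we have $w_0=0$, and where $z\le-a$ we have $w_1=0$. At a point $x$ with $|z(x)|<a$, the choice $\lambda=(a-z(x))/(2a)$ gives
\[
w_\lambda(x)=-\frac{a^2-z(x)^2}{2a}\ge-\frac a2 .
\]
Moreover, $\|w_\lambda-w_\mu\|_\infty\le|\lambda-\mu|(\|z\|_\infty+a)$. Applying Theorem \ref{thm:main} to finer and finer finite subsets of $[0,1]$, we obtain $\Delta_\infty(u-s)\le a/2$. Hence $2\gamma$ does not exceed the distance from $u$ to $\DC(C)$.

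Conversely, let $a>2\gamma$. We claim that for each $s\in\R$ there is $z_s\in\DC(C)$ such that
\begin{equation}
\label{eq:separate}
0\le z_s\le1,\qquad z_s=0\ \text{ on }\{u\le s-a\},\qquad z_s=1\ \text{ on }\{u\ge s+a\}.
\end{equation}
If $s\ge\sup_Cu$, take $z_s=0$. Otherwise $\Delta_\infty(u-s)<a/2$. By Theorem \ref{thm:main}, there are $\eta>0$, a finite set $\Lambda\subseteq[0,+\infty[$ and DC functions $w_\lambda\le\sigma_\lambda(u-s)$ such that $\max_{\lambda\in\Lambda}w_\lambda\ge-a/2+\eta$ on $C$. Let $W$ be the maximum of the constant $-a/2$ and of those $w_\lambda$ with $\lambda\le1/2$. By \eqref{eq:half}, $W=-a/2$ on $\{u\le s-a\}$. On $\{u\ge s+a\}$, the functions $w_\lambda$ with $\lambda>1/2$ are at most $-a/2$, so $W\ge-a/2+\eta$ there. Thus $z_s=\min\{1,(W+a/2)/\eta\}$ satisfies \eqref{eq:separate}.

We finish with the standard summation of separating functions. Fix $\tau>0$, $b\le\inf_Cu-a$ and an integer $N$ with $b+N\tau\ge\sup_Cu$. Put
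\[
w=b+\tau\sum_{i=1}^Nz_{b+i\tau}\in\DC(C).
\]
At a point $x$, at least $(u(x)-a-b)/\tau-1$ terms of the sum are equal to $1$, and at most $(u(x)+a-b)/\tau$ of them are nonzero. Therefore $u-a-\tau\le w\le u+a$. Letting $\tau\downarrow0$ and $a\downarrow2\gamma$ completes the proof.
\end{proof}

\begin{corollary}
\label{cor:lattice}
Let $V$ be a vector lattice of bounded functions on $C$, under the pointwise operations, which contains the constants. The following statements are equivalent:
\begin{itemize}
\item[i)] $V\subseteq\overline{\DC}(C)$;
\item[ii)] strong duality holds for $(P)-(D_\infty)$ whenever $(P)$ is calm and its data belong to $V$;
\item[iii)] $v(P)=v(D_\infty)$ whenever $(P)$ is calm, has a single constraint, and its data belong to $V$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:DC} gives $i)\Rightarrow ii)$, and $ii)\Rightarrow iii)$ is clear. If $iii)$ holds and $u\in V$, then $\Delta_\infty(u-s)=0$ for all $s<\sup_Cu$. So $u\in\overline{\DC}(C)$ by Theorem \ref{thm:distance}.
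\end{proof}

\begin{remark}
The boundedness of the convex components cannot be dropped from Theorem \ref{thm:DC}. On $C=\R$ the function $u=\sin$ is a difference of two unbounded convex functions, but $\DC(C)$ contains only constants. By Theorem \ref{thm:distance}, the gaps $\Delta_\infty(u-s)$ have supremum $1/2$.
\end{remark}

\begin{remark}
Theorem \ref{thm:distance} also shows which hull suits convex data that are not e-convex. On $C=[0,1]$, let $u(0)=0$ and $u(x)=1$ for $x>0$. This is the jump that appears in \cite[Ex.~3.1]{FV2025}. Since $-u$ is convex, all the gaps $\Delta_\infty(u-s)$ vanish in the algebraic setting. With e-convex hulls, the elements of $\Gamma(C)$ are continuous, the distance from $u$ to $\DC(C)$ is $1/2$, and the gaps have supremum $1/4$. More generally, the algebraic setting covers the number of nonzero coordinates on $[0,1]^n$, which is a bounded concave function.
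\end{remark}

\subsection{Lipschitz data and optimal rates}

\begin{theorem}
\label{thm:super}
Let $C$ be the closed unit ball of a Banach space $X$. The following statements are equivalent:
\begin{itemize}
\item[i)] $X$ is superreflexive;
\item[ii)] there are $p\ge2$ and $K>0$, depending only on $X$, such that
\[
v(D_k)\ge m(\Lambda_{J,\kappa})-K\ell\,k^{-1/p},\qquad k\ge1,
\]
whenever $F$ and $\kappa h_t$, $t\in J$, are $\ell$-Lipschitz on $C$;
\item[iii)] $v(P)=v(D_\infty)$ for every calm problem on $C$ with Lipschitz data;
\item[iv)] $v(P)=v(D_\infty)$ for every calm problem on $C$ with Lipschitz data and a single constraint.
\end{itemize}
\end{theorem}

\begin{proof}
$i)\Rightarrow ii)$ By Pisier's renorming theorem \cite{P1975}, there are $p\ge2$, $c>0$ and an equivalent norm whose $p$-th power $\varphi$ satisfies
\begin{equation}
\label{eq:pisier}
\varphi\Big(\frac{x+y}2\Big)+c\|x-y\|^p\le\frac{\varphi(x)+\varphi(y)}2,\qquad x,y\in X.
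\end{equation}
For a subgradient $x^*$ of $\varphi$ at $x$, this gives
\[
\varphi(y)\ge\varphi(x)+\langle y-x,x^*\rangle+2c\|y-x\|^p.
\]
Put $\varepsilon=k^{-1/p}$, $\beta=\ell\varepsilon^{1-p}/c$ and $g=\beta\varphi$. For $\lambda\in\Lambda_{J,\kappa}$ the function $L_\lambda$ is $2\ell$-Lipschitz. Since $\|y-x\|\le\varepsilon+\varepsilon^{1-p}\|y-x\|^p$, we obtain
\[
(L_\lambda+g)(y)\ge(L_\lambda+g)(x)-2\ell\varepsilon+\beta\langle y-x,x^*\rangle,\qquad x,y\in C.
\]
The right-hand side belongs to $\Gamma(C)$ as a function of $y$. Hence $f_\lambda:=\co_C(L_\lambda+g)$ satisfies $L_\lambda-2\ell\varepsilon\le f_\lambda-g\le L_\lambda$. Theorem \ref{thm:main} $i)$, with $R=\beta\sup_C\varphi$, now gives $ii)$ with $K=2+c^{-1}\sup_C\varphi$.

The implications $ii)\Rightarrow iii)\Rightarrow iv)$ are immediate.

$iv)\Rightarrow i)$ Suppose that $X$ is not superreflexive. By \cite[Th.~8]{C1998}, there is a $1$-Lipschitz function $u_0$ on $X$ such that $\sup_C|u_0-(f-g)|\ge1/4$ for all continuous convex functions $f,g$ on $X$ that are bounded on $C$. Let $u(x)=u_0(2x)$. A bounded convex function on $C$ is Lipschitz on $\frac12C$, and its restriction to $\frac12C$ extends to a Lipschitz convex function on $X$. Therefore the distance from $u$ to $\DC(C)$ is at least $1/4$. By Theorem \ref{thm:distance}, one of the calm Lipschitz problems $(P_{u-s})$ has a positive gap.
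\end{proof}

To test these rates we use a lower bound modelled on the tree construction of \cite{C1998}.

\begin{lemma}
\label{lem:layers}
Let $u:C\to\R$ be bounded and let $a>0$. Let $S_0,\dots,S_{2k}$ be nonempty subsets of $C$ such that $S_j\subseteq\conv S_{j+1}$ for $j<2k$, and $(-1)^ju\ge a$ on $S_j$ for all $j$. Then $\Delta_k(u)\ge a/2$.
\end{lemma}

\begin{proof}
Fix $\Lambda$ and put $r=-a/2$. We show that $S_{2(k-j)}\subseteq\B_j$ for $0\le j\le k$, which gives $\B_k\neq\emptyset$. The case $j=0$ is clear. Suppose that $S_n\subseteq\B_j$, with $n=2(k-j)\ge2$. By convexity, $\B_j$ also contains $S_{n-1}$ and $S_{n-2}$. By \eqref{eq:half}, each $L_\lambda$ is at most $r$ on $S_n$ or on $S_{n-1}$. The set $S_{n-2}$ lies in the convex hull of each of these two sets, so $\co_{\B_j}L_\lambda\le r$ on $S_{n-2}$. Hence $S_{n-2}\subseteq\B_{j+1}$.
\end{proof}

The first application shows that the worst-case order $1/k$ in Theorem \ref{thm:DC} already occurs for calm problems in the plane with one constraint.

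\begin{example}
Let $C$ be the Euclidean unit disc, with polar coordinates $(\varrho,\vartheta)$. For $n\ge3$, put $k=n^2$ and $u=n^{-2}\varrho^2\cos n\vartheta$. This function is continuously differentiable, and away from the origin its Hessian has norm at most $2$. So $q\pm u$ are convex, where $q=\varrho^2$. For $(P_u)$, Theorem \ref{thm:DC} $iii)$ applies with this $q$, $g=\max\{q+u,q\}$ and $\kappa=1$. It gives $\Delta_k(u)\le3/k$.

Now let $c=\cos(\pi/n)$, and let $S_j$ consist of the points with $\varrho=c^{2k-j}$ and $\vartheta=(2i+j)\pi/n$, $i\in\mathbb Z$. The points of $S_j$ are the midpoints of the sides of the regular polygon with vertices $S_{j+1}$. Moreover, $(-1)^ju\ge c^{4k}/k$ on $S_j$. By Lemma \ref{lem:layers},
\[
k\,\Delta_k(u)\ge\tfrac12\cos^{4n^2}(\pi/n),
\]
and the right-hand side tends to $\frac12e^{-2\pi^2}>0$ as $n\to\infty$.\qed
\end{example}

The second application identifies the best exponent in Theorem \ref{thm:super} for the spaces $\ell_p$ with $p\ge2$.

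\begin{example}
Let $C$ be the unit ball of $\ell_p$, $2\le p<\infty$. By Clarkson's inequality, \eqref{eq:pisier} holds for $\varphi=\|\cdot\|^p$ with $c=2^{-p}$. So the estimate in Theorem \ref{thm:super} $ii)$ is valid with this $p$. Given $k$, put $\tau=(2k)^{-1/p}$ and
\[
S_j=\Big\{\tau\sum_{i=1}^j\pm e_i\Big\},\qquad0\le j\le2k,
\]
where $(e_i)$ is the canonical basis. Distinct sets $S_j$ are at distance at least $\tau$ from each other. The $1$-Lipschitz function $u=\tau/2-\dist(\cdot,S_0\cup S_2\cup\dots\cup S_{2k})$ therefore satisfies the hypotheses of Lemma \ref{lem:layers} with $a=\tau/2$. Hence $\Delta_k(u)\ge\frac14(2k)^{-1/p}$, and the exponent $1/p$ cannot be improved.\qed
\end{example}

\section{Conclusions}
\label{sec:Conclusions}

For problems with bounded data on a convex set, we have determined what Lagrange multipliers achieve when convexification is repeated. One round gives the best convex relaxation of the Lagrangians, and the limit gives their best relaxation by differences of bounded convex functions. For data of this DC type, lower semicontinuity and calmness recover the roles that they play in convex programming. Among vector lattices of bounded functions containing the constants, this happens exactly within the uniform closure of the DC functions.

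Two questions remain open. The first is to describe the limit for unbounded or extended-valued Lagrangians, where Lemma \ref{lem:glue} is no longer available. The second is to identify classes of nonconvex constraints for which a fixed number of rounds reaches $\underline v(P)$, as two rounds do for convex constraints by Proposition \ref{prop:weak}.

\end{document}
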